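# A Short Entropy Proof of Large Deviation Bounds for Minimum Hellinger Distance Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract:** Vidyashankar and Collamore bounded the rare event probabilities of minimum Hellinger distance estimators through the convex conjugate of a limiting cumulant generating function. We give a short, self-contained proof, in any dimension and under possible misspecification, for a compact convex parameter space and a square-root density with $L_2$-continuous gradient. As in their work, the upper bound concerns solutions of the estimating equation, and the lower bound requires uniform curvature of the affinity over a class of densities. Their statement identifies the limiting generating function with a supremum over this class. We recover their theorem whenever that identification holds, and show that the theorem can fail otherwise. The proof uses elementary properties of relative entropy, a variance computation, and a coupling. It needs neither equicontinuity of the densities nor a large deviation principle for density estimators. Under the same identification, we also show that the two bounds hold with one rate function, whether or not the generating function is differentiable.

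**Keywords:** Hellinger distance; large deviations; relative entropy; kernel density estimation

## 1. Introduction

Minimum Hellinger distance estimators (MHDE) combine robustness with first-order efficiency [1,2]. Their behavior on the exponential scale was studied by Vidyashankar and Collamore [3]. The purpose of this article is to give a simpler proof of the main theorem of that work.

To set up the problem, let $X_1,X_2,\ldots$ be i.i.d. real random variables with density $g$. Let $\{f_\theta:\theta\in\Theta\}$, $\Theta\subset\mathbb R^d$, be a family of densities that need not contain $g$, and write $s_\theta=\sqrt{f_\theta}$. Throughout, $K$ is an arbitrary probability density, and the bandwidths satisfy $b_n\to0$ and $nb_n\to\infty$. Put

$$K_n(y)=\frac1{b_n}K\Big(\frac y{b_n}\Big),\qquad g_n=\frac1n\sum_{i=1}^nK_n(\cdot-X_i).\tag{1}$$

The *affinity* and its sample version are

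$$\mathscr A(\theta,p)=\int s_\theta\sqrt p,\qquad \mathscr A_n(\theta)=\mathscr A(\theta,g_n).\tag{2}$$

The MHDE $\hat\theta_n$ is found by maximizing $\mathscr A_n$, and it estimates the maximizer $\theta_g$ of $\mathscr A(\cdot,g)$. The question is how fast the probability of $\{\hat\theta_n\in B\}$ decays when $B$ lies away from $\theta_g$. Theorem 3 of [3] gives an upper bound for closed sets and a lower bound for open sets, under smoothness and curvature hypotheses. It corresponds to Theorem 2 below.

### 1.1. Large Deviations and Relative Entropy

We collect here the standard facts used in the proof. Write $\boldsymbol P_p$ and $\boldsymbol E_p$ for probability and expectation when $X_1,\dots,X_n$ are i.i.d. with density $p$. For probability measures, or their densities, let $\mathrm{KL}(Q,P)=\int\log(dQ/dP)\,dQ$ if $Q\ll P$, and $\mathrm{KL}(Q,P)=\infty$ otherwise.

The following properties can be found in [4]. Relative entropy is nonnegative and convex, and it does not increase when the same measurable map is applied to $Q$ and $P$. For bounded measurable $h$,

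$$\log\int e^h\,dP=\sup_Q\Big\{\int h\,dQ-\mathrm{KL}(Q,P)\Big\}.\tag{3}$$

For an event $E$ with $P(E)>0$, the choice $h=\mathbf 1_E\log(1/P(E))$ gives

$$Q(E)\log\frac1{P(E)}\le \mathrm{KL}(Q,P)+\log2.\tag{4}$$

Next, let $Q$ be any law of $(X_1,\dots,X_n)$ that has a density. Let $p_i$ be the conditional density of $X_i$ given $X_1,\dots,X_{i-1}$, and let $\bar p=n^{-1}\sum_ip_i$, a random density. The chain rule and convexity give

$$\mathrm{KL}(Q,\boldsymbol P_g)=\sum_{i=1}^n\boldsymbol E_Q\,\mathrm{KL}(p_i,g)\ge n\,\boldsymbol E_Q\,\mathrm{KL}(\bar p,g).\tag{5}$$

We also use that $\|K_n*p-p\|_1\to0$ for every density $p$. Finally, we use the maximal coupling [5]: if $Y$ has density $p$ and $q$ is another density, then an extension of the probability space carries a variable $Y'$ with density $q$ such that $P(Y\ne Y')=\frac12\|p-q\|_1$.

### 1.2. The Estimator and Earlier Work

In [3] the estimator is taken to solve

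$$\nabla\mathscr A_n(\hat\theta_n)=0.\tag{6}$$

The main difficulty is that $\nabla\mathscr A_n$ is nonlinear in the empirical measure. The argument of [3] imports a large deviation principle for $g_n$ in the weak topology of $L_1$ [6,7]. It uses equicontinuity to make the affinity weakly continuous, and then applies Varadhan's lemma. Its lower bound also requires estimates for moduli of continuity, a covering of the complement of the target set, a geometric reduction of many constraints to one, and a theorem of Ellis on tilted measures.

We instead compute the generating function directly from (3). The upper bound then follows from Markov's inequality and a finite cover, much as in [3]. For the lower bound, the variational formula supplies a density under which the rare event is typical, and (4) finishes the proof.

Several of these ideas are borrowed. The combination of (3), (5), and a martingale estimate is the method of Dupuis and Ellis [4]. Shikimi [8] applied that method to smoothed empirical distributions in the weak topology. Here we estimate the martingale in norm and replace the usual compactness argument by a coupling, so that weak continuity is never needed. Approximation by bounded kernels is standard in the $L_1$ theory of density estimation [9]. Obtaining lower bounds from consistency under another law is Bahadur's argument [10,11].

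The supplementary Theorem 3 uses rapid oscillation, the classical convexifying device associated with Lyapunov's theorem and Young measures. Exact one-dimensional tail rates for divergence-based estimators have been announced in the conference abstract [12], and we claim no priority for that case.

Section 2 states the results, Section 3 proves them, and Section 4 concludes.

## 2. Notation, Assumptions, and Main Results

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_a$ for the norm of $L_a(\mathbb R)$. Open and closed subsets of $\Theta$ are understood in the relative topology.

**Hypothesis 1.** *The set $\Theta$ is compact and convex.*

**Hypothesis 2.** *For each $y$, the map $\theta\mapsto s_\theta(y)$ is continuously differentiable. The map $\theta\mapsto\nabla s_\theta$ is continuous from $\Theta$ into $L_2$.*

Integration along segments and Fubini's theorem give $\nabla\mathscr A(\theta,p)=\int\nabla s_\theta\sqrt p$. By the Cauchy–Schwarz inequality, every density $p$ satisfies

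$$|\nabla\mathscr A(\theta,p)|\le\|\nabla s_\theta\|_2,\qquad|\nabla\mathscr A(t,p)-\nabla\mathscr A(\theta,p)|\le\|\nabla s_t-\nabla s_\theta\|_2.\tag{7}$$

We allow $\hat\theta_n$ to be any measurable $\Theta$-valued statistic that, $\boldsymbol P_g$-almost surely, solves (6) or maximizes $\mathscr A_n$. In both cases,

$$\langle\nabla\mathscr A_n(\hat\theta_n),\theta-\hat\theta_n\rangle\le0,\qquad\theta\in\Theta.\tag{8}$$

Let $\mathscr G$ be any class of densities. The last hypothesis is needed only for lower bounds.

**Hypothesis 3.** *There is a constant $c>0$ such that, for each $p\in\mathscr G$, the map $\Psi=\nabla\mathscr A(\cdot,p)$ satisfies*

$$\langle\Psi(t)-\Psi(\theta),\theta-t\rangle\ge c|\theta-t|^2,\qquad \theta,t\in\Theta.\tag{9}$$

This holds when the Hessian of $\mathscr A(\cdot,p)$ has all eigenvalues at most $-c$. Our first result identifies the limiting generating function.

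**Theorem 1.** *Under Hypotheses 1 and 2, for all $\theta\in\Theta$ and $\alpha\in\mathbb R^d$,*

$$\Lambda_\theta(\alpha):=\lim_{n\to\infty}\frac1n\log\boldsymbol E_g\,e^{n\langle\alpha,\nabla\mathscr A_n(\theta)\rangle}=\sup_p\big\{\langle\alpha,\nabla\mathscr A(\theta,p)\rangle-\mathrm{KL}(p,g)\big\},\tag{10}$$

*where the supremum is over all densities.*

In [3], the symbol $\Lambda_\theta$ stands both for this limit and for the supremum over $\mathscr G$. We give the latter its own name:

$$\Gamma_\theta(\alpha)=\sup_{p\in\mathscr G}\big\{\langle\alpha,\nabla\mathscr A(\theta,p)\rangle-\mathrm{KL}(p,g)\big\}.\tag{11}$$

A star denotes the convex conjugate, so that $\Lambda_\theta^*(x)=\sup_\alpha\{\langle\alpha,x\rangle-\Lambda_\theta(\alpha)\}$. Let $\mathfrak R_\theta$ be the set of gradients of $\Gamma_\theta$ at its points of differentiability. An infimum over the empty set equals $\infty$. We can now state the main theorem.

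**Theorem 2.** *Assume Hypotheses 1 and 2. Let $F\subset\Theta$ be closed, and suppose that (6) holds almost surely on $\{\hat\theta_n\in F\}$. Then*

$$\limsup_{n\to\infty}\frac1n\log\boldsymbol P_g(\hat\theta_n\in F)\le-\inf_{\theta\in F}\Lambda_\theta^*(0).\tag{12}$$

*Under Hypotheses 1–3, every open $G\subset\Theta$ satisfies*

$$\liminf_{n\to\infty}\frac1n\log\boldsymbol P_g(\hat\theta_n\in G)\ge-\inf_{\theta\in G}I(\theta),\tag{13}$$

*where $I(\theta)=\inf\{\Gamma_\theta^*(x):x\in\mathfrak R_\theta,\ |x|<c_\theta\}$ and $c_\theta=c\operatorname{dist}(\theta,\Theta\setminus G)$.*

**Remark 1.** When $\Gamma_\theta$ and $\Lambda_\theta$ are identified, as they are in [3], these are the two bounds of Theorem 3 of that article, and its unspecified constant $b$ equals $c$. The assumptions compare as follows.

- Our Hypotheses 1 and 2 follow from its Hypotheses 1, 3, and 5. (Integrals over the support and over $\mathbb R$ are used interchangeably there.) Its Hypotheses 2, 6, 7, and 8 are not needed.
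- Our Hypothesis 3 follows from its Hypothesis 4, with the sign corrected. The Hessian is printed there as positive definite, although at $p=f_\theta$ it equals $-\frac14$ times the Fisher information. For solutions of (6), our proof also works with the printed sign, as noted after Lemma 2.
- The condition on $F$ always holds under convention (6). For a maximizer, it holds whenever $F$ lies in the interior of $\Theta$ in $\mathbb R^d$.
- Some formulas in [3] use $2\nabla s_\theta$ in place of $\nabla s_\theta$. This only changes $b$ by a factor of two.

**Remark 2.** The class $\mathscr G$ appears in two forms in [3]. It is defined as the class of all densities with the support of $g$, and it is used in the proofs as a closed class containing every $g_n$ almost surely. In both cases $\Gamma_\theta=\Lambda_\theta$.

To see this, let $\mathrm{KL}(p,g)<\infty$. In the first case, $(1-\epsilon)p+\epsilon g$ belongs to $\mathscr G$, has no larger relative entropy than $p$, and tends to $p$ in $L_1$ as $\epsilon\to0$. In the second case, $g_n\in\mathscr G$ almost surely under $\boldsymbol P_p$ as well. Hence $p\in\mathscr G$ by Devroye's theorem [9]: for every density $p$ and $\epsilon>0$, there is $\gamma>0$ such that

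$$\boldsymbol P_p(\|g_n-p\|_1\ge\epsilon)\le e^{-\gamma n}\quad\text{for all large }n.\tag{14}$$

Taken literally, however, both forms make $\mathscr G$ too large. The observations can all fall within $b_n$ of one another, so in either case $\mathscr G$ contains densities with nearly all their mass on arbitrarily short intervals. Such a class is not uniformly bounded. It also has no uniform curvature, since $\nabla\mathscr A(\cdot,p)$ is close to zero for these densities.

Our proof makes no use of this inconsistency, and it is the reason that we leave $\mathscr G$ arbitrary. Example 1 shows that $\Gamma_\theta=\Lambda_\theta$ is compatible with Hypotheses 1–3. Example 2 shows that, without this identity, neither function can replace the other in Theorem 2.

A short additional argument, which Theorem 2 does not need, removes the role of differentiability.

**Theorem 3.** *Under Hypotheses 1–3, the bound (13) remains true with $\mathbb R^d$ in place of $\mathfrak R_\theta$. In particular, if $G$ is open and $\Gamma_\theta=\Lambda_\theta$ for $\theta\in G$, then*

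$$\liminf_{n\to\infty}\frac1n\log\boldsymbol P_g(\hat\theta_n\in G)\ge-\inf_{\theta\in G}\Lambda^*_\theta(0).\tag{15}$$

**Remark 3.** The one-dimensional Theorem 2 of [3] also follows, after one correction. Let $d=1$, $g\in\mathscr G$, and $\Gamma_\theta=\Lambda_\theta$, and put $m=\nabla\mathscr A(\theta,g)$. Since $\mathrm{KL}(p,g)\ge\|\sqrt p-\sqrt g\|_2^2$, formula (10) gives

$$0\le\Lambda_\theta(\alpha)-\alpha m\le\tfrac14\alpha^2\|\nabla s_\theta\|_2^2.$$

Thus $m\in\mathfrak R_\theta$, and $m$ is the only zero of the nonnegative convex function $\Lambda_\theta^*$. For $\theta>\theta_g$ we have $m<0$, so

$$\Lambda_\theta^*(0)\le\inf\{\Lambda_\theta^*(x):x\in\mathfrak R_\theta\cap[0,\infty)\}.$$

The right side is the rate in the lower bound of that theorem. For $\theta<\theta_g$, the same inequality holds with $(-\infty,0]$. This reversal is necessary, since $[0,\infty)$ then contains $m$ and would give rate zero.

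## 3. Proofs

For $r\in L_2$ and a density $p$, put $\Phi(p)=\int r\sqrt p$. From $|\sqrt p-\sqrt q|\le|p-q|^{1/2}$ and Hölder's inequality,

$$|\Phi(p)|\le\|r\|_2,\qquad|\Phi(p)-\Phi(q)|\le\min\Big\{\|r\|_2\|p-q\|_1^{1/2},\ \|r\|_{4/3}\|p-q\|_2^{1/2}\Big\}.\tag{16}$$

We begin with a law of large numbers that is uniform over the joint law of the sample.

**Lemma 1.** *With $Q$ and $\bar p$ as in (5),*

$$\epsilon_n:=\sup_Q\boldsymbol E_Q|\Phi(g_n)-\Phi(K_n*\bar p)|\longrightarrow0.$$

**Proof.** Suppose first that $K\in L_2$ and $r\in L_{4/3}$. For almost every $y$, the variables $K_n(y-X_i)-(K_n*p_i)(y)$ are square-integrable martingale differences under $Q$. By orthogonality,

$$\boldsymbol E_Q\|g_n-K_n*\bar p\|_2^2\le\frac1{n^2}\sum_{i=1}^n\boldsymbol E_Q\int K_n(y-X_i)^2\,dy=\frac{\|K\|_2^2}{nb_n}.$$

By (16) and Jensen's inequality, $\epsilon_n\le\|r\|_{4/3}\|K\|_2^{1/2}(nb_n)^{-1/4}\to0$.

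In general, take a bounded density $\tilde K$ and a function $\tilde r\in L_2\cap L_{4/3}$. By (16), replacing $(K,r)$ with $(\tilde K,\tilde r)$ changes each of $\Phi(g_n)$ and $\Phi(K_n*\bar p)$ by at most $\|r\|_2\|K-\tilde K\|_1^{1/2}+\|r-\tilde r\|_2$. This bound is independent of $n$ and $Q$ and can be made arbitrarily small. □

If $Q=\boldsymbol P_p$, then $\bar p=p$. Since $K_n*p\to p$ in $L_1$, we obtain

$$\boldsymbol E_p|\Phi(g_n)-\Phi(p)|\to0\quad\text{for every density }p.\tag{17}$$

**Proof of Theorem 1.** Take $r=\langle\alpha,\nabla s_\theta\rangle$ and $V=\sup_p\{\Phi(p)-\mathrm{KL}(p,g)\}$. By (3),

$$V_n:=\frac1n\log\boldsymbol E_ge^{n\Phi(g_n)}=\sup_Q\Big\{\boldsymbol E_Q\Phi(g_n)-\frac1n\mathrm{KL}(Q,\boldsymbol P_g)\Big\}.$$

Choosing $Q=\boldsymbol P_p$ and using (17) gives $\liminf V_n\ge V$. In the other direction, Lemma 1 and (5) give

$$V_n\le\epsilon_n+\sup_p\{\Phi(K_n*p)-\mathrm{KL}(p,g)\}.\tag{18}$$

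It remains to remove the convolution. If $\mathrm{KL}(p,g)>2\|r\|_2$, the expression in braces is less than $-\|r\|_2\le\Phi(g)\le V$. So fix $p$ with $\mathrm{KL}(p,g)\le2\|r\|_2$.

Under a probability $P$, let $X$ and $Z$ be independent with densities $g$ and $K$. Then $Y=X+b_nZ$ has density $K_n*g$. By maximal coupling, choose $Y'$ with density $g$ such that

$$P(Y\ne Y')=\delta_n:=\tfrac12\|K_n*g-g\|_1\to0.$$

Define $d\tilde P=(p/g)(X)\,dP$, so that $\mathrm{KL}(\tilde P,P)=\mathrm{KL}(p,g)$. Under $\tilde P$, the variable $Y$ has density $K_n*p$, and $Y'$ has some density $p'$. Applying the map $Y'$ to both measures shows that $\mathrm{KL}(p',g)\le\mathrm{KL}(p,g)$. By (4), for large $n$,

$$\|K_n*p-p'\|_1\le2\tilde P(Y\ne Y')\le\eta_n:=\frac{4\|r\|_2+2\log2}{\log(1/\delta_n)},$$

where $\eta_n=0$ if $\delta_n=0$. Therefore

$$\Phi(K_n*p)-\mathrm{KL}(p,g)\le\Phi(p')-\mathrm{KL}(p',g)+\|r\|_2\sqrt{\eta_n}\le V+\|r\|_2\sqrt{\eta_n}.$$

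Since $\eta_n$ does not depend on $p$ and tends to zero, (18) yields $\limsup V_n\le V$. □

**Proof of Theorem 2: Upper Bound.** Fix a real number $\ell<\inf_{\theta\in F}\Lambda_\theta^*(0)$, and let $\theta\in F$. As $\Lambda^*_\theta(0)=-\inf_\alpha\Lambda_\theta(\alpha)$, there are $\alpha$ and $\eta>0$ with $\Lambda_\theta(\alpha)+\eta<-\ell$. Let

$$U_\theta=\{t\in\Theta:|\alpha|\,\|\nabla s_t-\nabla s_\theta\|_2<\eta\},$$

an open neighborhood of $\theta$. If $\hat\theta_n\in F\cap U_\theta$, then $\langle\alpha,\nabla\mathscr A_n(\theta)\rangle\ge-\eta$ by (6) and (7). Markov's inequality and Theorem 1 give, for large $n$,

$$\boldsymbol P_g(\hat\theta_n\in F\cap U_\theta)\le e^{n\eta}\,\boldsymbol E_ge^{n\langle\alpha,\nabla\mathscr A_n(\theta)\rangle}\le e^{-n\ell}.$$

Finitely many of the sets $U_\theta$ cover the compact set $F$. Summing over them and letting $\ell$ increase to the infimum proves (12). □

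For the lower bound we show that a small gradient at $\theta$ forces the estimator to lie near $\theta$. Theorem 2 needs the next lemma only for $\Psi=\nabla\mathscr A(\cdot,q)$, in which case the supremum in (19) vanishes.

**Lemma 2.** *Assume Hypotheses 1 and 2. Let $G$ be open, $\theta\in G$, and $\mathrm{KL}(q,g)<\infty$. Suppose that a continuous map $\Psi:\Theta\to\mathbb R^d$ satisfies (9) and*

$$|\Psi(\theta)|+\sup_{t\in\Theta}|\nabla\mathscr A(t,q)-\Psi(t)|<c_\theta.\tag{19}$$

*Then $\liminf_n n^{-1}\log\boldsymbol P_g(\hat\theta_n\in G)\ge-\mathrm{KL}(q,g)$.*

**Proof.** Since $\boldsymbol P_q\ll\boldsymbol P_g$, inequality (8) holds $\boldsymbol P_q$-almost surely. Combining it with (9) at $t=\hat\theta_n$ gives

$$c|\theta-\hat\theta_n|^2\le\langle\Psi(\hat\theta_n)-\nabla\mathscr A_n(\hat\theta_n)-\Psi(\theta),\ \theta-\hat\theta_n\rangle.$$

Hence

$$c|\theta-\hat\theta_n|\le|\Psi(\theta)|+\sup_{t\in\Theta}|\nabla\mathscr A_n(t)-\Psi(t)|.\tag{20}$$

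By (17), $\nabla\mathscr A_n(t)\to\nabla\mathscr A(t,q)$ in $\boldsymbol P_q$-probability for each $t$. By (7) and a finite net of $\Theta$, the convergence is uniform in $t$. So, with $\boldsymbol P_q$-probability tending to one, the right side of (20) is less than $c_\theta$, which forces $\hat\theta_n\in G$. Now (4) gives

$$\frac1n\log\boldsymbol P_g(\hat\theta_n\in G)\ge-\frac{\mathrm{KL}(q,g)+n^{-1}\log2}{\boldsymbol P_q(\hat\theta_n\in G)}\longrightarrow-\mathrm{KL}(q,g).\qquad\square$$

If $-\Psi$ satisfies (9) and $\hat\theta_n$ solves (6), the same computation with $-\Psi$ and $-\nabla\mathscr A_n$ again gives (20). This covers the sign printed in [3].

**Proof of Theorem 2: Lower Bound.** Let $\theta\in G$ and $x=\nabla\Gamma_\theta(\alpha)$ with $|x|<c_\theta$. Choose $q_k\in\mathscr G$ approaching the supremum in (11). By (7), we may assume that $x_k=\nabla\mathscr A(\theta,q_k)$ converges to some $z$. Using $q_k$ in (11) at another point $\beta$ and letting $k\to\infty$, we get

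$$\Gamma_\theta(\beta)\ge\Gamma_\theta(\alpha)+\langle\beta-\alpha,z\rangle,\qquad\beta\in\mathbb R^d.$$

Differentiability at $\alpha$ forces $z=x$. Consequently $|x_k|<c_\theta$ for large $k$, and

$$\mathrm{KL}(q_k,g)\to\langle\alpha,x\rangle-\Gamma_\theta(\alpha)\le\Gamma^*_\theta(x).$$

Apply Lemma 2 with $q=q_k$ and $\Psi=\nabla\mathscr A(\cdot,q_k)$, and let $k\to\infty$. This bounds the left side of (13) below by $-\Gamma_\theta^*(x)$. Optimizing over $x$ and $\theta$ proves (13). □

The proof of the main theorem is now complete. We turn to its refinement.

**Proof of Theorem 3.** Let $\theta\in G$, $|x|<c_\theta$, and $\Gamma_\theta^*(x)<\ell<\infty$. By (11), $\Gamma_\theta$ is the conjugate of the nonnegative function

$$J(z)=\inf\{\mathrm{KL}(p,g):p\in\mathscr G,\ \nabla\mathscr A(\theta,p)=z\}.$$

By the biconjugation theorem ([13], Section 12), the epigraph of $\Gamma_\theta^*=J^{**}$ is the closed convex hull of the epigraph of $J$. Hence there are $p_1,\dots,p_m\in\mathscr G$ and positive weights $w_j$ with sum one such that

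$$\sum_jw_j\mathrm{KL}(p_j,g)<\ell\quad\text{and}\quad|\Psi(\theta)|<c_\theta,\qquad\text{where }\Psi=\sum_jw_j\nabla\mathscr A(\cdot,p_j).$$

This map $\Psi$ satisfies (9).

Split $[0,1)$ into intervals of lengths $w_1,\dots,w_m$. Let $E_{jk}$ be the set of $y\in\mathbb R$ for which the fractional part of $ky$ lies in the $j$th interval. Then $\int_{E_{jk}}u\to w_j\int u$ as $k\to\infty$, first for step functions $u$ and then, by approximation, for all $u\in L_1$. Put

$$q_k=\frac1{Z_k}\sum_jp_j\mathbf 1_{E_{jk}},\qquad Z_k=\sum_j\int_{E_{jk}}p_j\to1.$$

For fixed $k$, the sets $E_{jk}$ are disjoint. Taking $u=p_j\log(p_j/g)$ and $u=\nabla s_t\sqrt{p_j}$ therefore gives

$$\mathrm{KL}(q_k,g)\to\sum_jw_j\mathrm{KL}(p_j,g),\qquad\nabla\mathscr A(t,q_k)\to\Psi(t).$$

The second limit is uniform in $t$, by (7) and compactness. For large $k$, Lemma 2 thus applies to $q_k$ and gives the lower bound $-\ell$. Let $\ell\downarrow\Gamma_\theta^*(x)$ and optimize over $x$ and $\theta$. The choice $x=0$ gives (15). □

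We end this section with the two examples announced in Remark 2.

**Example 1.** Let $g=\frac12\mathbf 1_{[0,2]}$, $\Theta=[\pi/6,\pi/3]$, and

$$s_\theta=\cos\theta\,\mathbf 1_{[0,1]}+\sin\theta\,\mathbf 1_{(1,2]},\qquad\mathscr G=\Big\{p:\int_0^2\sqrt p\ge\tfrac12\Big\}.$$

Since $\partial_\theta^2s_\theta=-s_\theta\le-\frac12$ on $[0,2]$, Hypotheses 1–3 hold with $c=\frac14$. If $p\notin\mathscr G$, then $|\nabla\mathscr A(\theta,p)|<\frac12$, and Jensen's inequality gives $\mathrm{KL}(p,g)\ge-2\log\int\sqrt{pg}>\log8$.

The densities $\mathbf 1_{[0,1]}$ and $\mathbf 1_{(1,2]}$ lie in $\mathscr G$ and have relative entropy $\log2$. Their values of $\nabla\mathscr A(\theta,\cdot)$ are at most $-\frac12$ and at least $\frac12$, respectively. For every $\alpha$, one of them therefore does better than $p$ in (10). Thus $\Gamma_\theta=\Lambda_\theta$.

**Example 2.** Let $g=\mathbf 1_{[0,1]}$, $\mathscr G=\{g\}$, and $\Theta=[-\frac12,\frac12]$. For a large constant $N$, put

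$$s_\theta(y)=\cos\theta+\sqrt2\sin\theta\,\cos(2\pi y-N\theta^2),\qquad y\in[0,1].$$

This model is identifiable and $\mathscr A(\theta,g)=\cos\theta$, so Hypotheses 1–3 hold. Let $\hat\theta_n$ be a maximizer, and let $G=(\frac14,\frac13)$. By the triangle inequality,

$$\|s_{\hat\theta_n}-s_t\|_2\le2\|g_n-f_t\|_1^{1/2},\qquad t\in\Theta.$$

Taking $t=0$ and using (14), we get $\boldsymbol P_g(\hat\theta_n\in G)\le e^{-\gamma n}$ for large $n$, with $\gamma>0$ independent of $N$. Taking $t\in G$ and using (14) and (4), we see that the decay is at most exponential. But $\Gamma_\theta^*(0)=\infty$ on $\bar G$. So (12) is false with $\Gamma_\theta$ in place of $\Lambda_\theta$.

Next, define

$$L(\beta_1,\beta_2)=\sup_p\Big\{\int_0^1(\beta_1+\beta_2\cos2\pi y)\sqrt{p(y)}\,dy-\mathrm{KL}(p,g)\Big\}.$$

This function is smooth near the origin. Indeed, for $(\rho,\lambda)$ near $(0,1)$, the function $u\mapsto\rho u+\lambda u^2-u^2\log u^2$ has a unique maximizer $u(\rho,\lambda)$ on $[0,\infty)$. The maximizer is smooth, with $u(0,1)=1$ and $\partial_\lambda u(0,1)=\frac12$. By the implicit function theorem, we can choose $\lambda$ smoothly in $(\beta_1,\beta_2)$ so that $u(\beta_1+\beta_2\cos2\pi y,\lambda)^2$ is a density on $[0,1]$. This density attains the supremum.

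Fix $\theta\in G$. Then $\nabla s_\theta$ is $-\sin\theta$ plus a sinusoid of period one whose amplitude $a_N$ tends to infinity with $N$. Hence, locally uniformly in $\beta$,

$$\Lambda_\theta(\beta/a_N)=L(-\beta a_N^{-1}\sin\theta,\ \beta)\to L(0,\beta).$$

The limit vanishes at zero and is positive elsewhere, as the densities $1+\epsilon\cos2\pi y$ show. By convexity, the left side has a minimizer $\beta_N\to0$, and its minimum tends to zero. For large $N$, it follows that $0$ is in the range of $\nabla\Lambda_\theta$ and $\Lambda_\theta^*(0)<\gamma$. So (13) is false with $\Lambda_\theta$ in place of $\Gamma_\theta$, whatever positive constant is used in $c_\theta$.

## 4. Concluding Remarks

The large deviation bounds of [3] follow from the variational formula for relative entropy, one variance estimate, and one coupling. The kernel can be any probability density, and no regularity of $g$ is required. Under Hypotheses 1–3 and the identity $\Gamma_\theta=\Lambda_\theta$, the lower bound holds with the same rate function $\theta\mapsto\Lambda^*_\theta(0)$ as the upper bound.

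Two situations lie outside this description. A maximizer on the boundary of $\Theta$ need not solve (6), and the upper bound does not cover that event. Also, as Example 2 shows, making $\theta$ a stationary point of the affinity can cost less entropy than making it the maximizer. An exact rate for such models must take account of the whole function $\mathscr A(\cdot,p)$.
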